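# No Degree Reduction for Convex Minimax Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax program with SOS-convex data has an exact semidefinite dual, whose size depends exponentially on the degree $d$ and only linearly on the number of functions. We ask whether the degree can be lowered by adding variables and functions, and whether semidefinite programs can be converted back to such programs. Both answers are negative, even for approximations and with arbitrarily many auxiliary variables. For fixed even $d\ge4$, up to $\exp(n^{(d-2)/(3d)}-1)$ convex polynomial inequalities of degree $d$ approximate the spectral norm ball of $n\times n$ matrices no better, up to a constant, than a single SOS-convex inequality does. The optimal factor is of order $n^{1/d}$. We find the corresponding exponent for every Schatten norm and deduce a stretched-exponential separation between consecutive even degrees. We also show that Max-Cut relaxations with $\exp(n^{\kappa/d})$ convex polynomial constraints of degree $d$ have integrality gap close to $2$.

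## 1. Introduction

Jeyakumar and Vicente-Pérez [12] studied the program

$$(P)\qquad \inf_{z\in\mathbb R^D}\Big\{\max_{j\in\mathbb N_r}p_j(z)\ :\ g_i(z)\le0,\ i\in\mathbb N_m\Big\},\qquad \mathbb N_m:=\{1,\dots,m\}.$$

They proved that if $(P)$ is feasible and its data are SOS-convex polynomials of degree at most an even number $d$, then its value equals that of a semidefinite program (SDP). Each function costs one scalar multiplier in this SDP, but the matrix variable has order $\binom{D+d/2}{d/2}$. It is therefore tempting to exchange degree for additional functions and variables.

Such exchanges are familiar. Without convexity, auxiliary variables reduce every polynomial system to a quadratic one. With convexity, Ben-Tal and Nemirovski [5] go from degree two to degree one: the Euclidean ball is approximated within $1+\varepsilon$ by a projection of a polyhedron with $O(n\ln(1/\varepsilon))$ facets. *Can the degree of a convex minimax program always be lowered at polynomial cost? Can every SDP be approximated by a small convex minimax program of fixed degree?*

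To make this precise, add to $(P)$ a constraint $\pi(z)=X$, with $\pi$ affine. Convex polynomial programs attain their finite infima [4], so the set of $X$ for which the value is at most $0$ is $\pi(\{z:p_j(z)\le0,\ g_i(z)\le0\})$. Thus the $p_j$ and $g_i$ play the same role, and we count them together.

**Definition 1.1.** A *$(d,m)$-model* is a set $S=\pi(\{z\in\mathbb R^D:g_i(z)\le0,\ i\in\mathbb N_m\})$, where $\pi$ is affine and the $g_i$ are convex polynomials of degree at most $d$. The dimension $D$ and the coefficients are unrestricted.

Throughout, $d\ge2$ is even. Let $\|\cdot\|_p$ be the Schatten $p$-norm on $\mathbb R^{n\times n}$, that is, the $\ell_p$ norm of the singular values, and let $B_p$ be its unit ball. Put

$$\rho_p(n,d,m):=\inf\{\rho: B_p\subset S\subset\rho B_p\text{ for some }(d,m)\text{-model }S\}.$$

Lower bounds of this kind are known for linear models. Braun et al. [6] found spectrahedra with no small polyhedral approximation. Fawzi [9] proved lower bounds $\exp(c\sqrt n)$ and $\exp(cn^{1/3})$ for two notions of approximation of the density matrices, and Song and Parrilo [18] treated products of small semidefinite cones. For Max-Cut, Kothari, Meka and Raghavendra [14], improving on [7], showed that linear relaxations of size $\exp(n^{c(\varepsilon)})$ have gap at least $2-\varepsilon$. Approximation by a single polynomial without auxiliary variables is studied in [1, 2, 16]. None of these results covers Definition 1.1, where one inequality may involve any number of variables and may need a large semidefinite block. Our contributions are the following.

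I. For fixed $d$ and polynomially many inequalities, we determine the growth of $\rho_p$ for every $p$:

| range of $p$ | $1\le p<2$ | $2\le p\le d$ | $d<p\le\infty$ |
|---|---|---|---|
| order of $\rho_p(n,d,m)$ | $n^{1/p-1/2}$, up to logarithms | $1$ | $n^{1/d-1/p}$ |

Each entry is achieved by one SOS-convex inequality.

II. We show that a single SOS-convex inequality of degree $d+2$ may need $\exp(cn^{d/(3d+6)})$ convex inequalities of degree $d$ for a constant-factor approximation. In particular, the theorem of [5] does not extend to SOS-convex quartics.

III. We extend the Max-Cut bound of [14] from linear to convex polynomial constraints, of degree up to a constant times $\ln n/\ln\ln n$.

The proofs split each constraint into an affine part and a curved part. The affine part is handled by truncation and hypercontractivity, as in [9, 13]. The curved part is handled by type and cotype inequalities. Qualitative versions of these for polynomial norms are known in Banach space theory (see [11]), and type was used against centrally symmetric polyhedral lifts in [3]. Our lifts need not be symmetric.

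Section 2 contains the inequalities for convex polynomials. Section 3 proves the bounds for matrix norms. Section 4 applies the method to degree reduction, robust constraints and Max-Cut. The Appendix verifies the SOS-convexity of the models used in the upper bounds.

## 2. Inequalities for Convex Polynomial Constraints

The letters $C,c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm. The $\epsilon_j$ are independent uniform signs, the $\gamma_j$ are independent standard Gaussians, and $G$ is a standard Gaussian $n\times n$ matrix.

For a univariate polynomial $\phi$ of degree at most $d$, the inequalities of Markov and Chebyshev state that

$$\max_{[0,1]}|\phi'|\le2d^2\max_{[0,1]}|\phi|,\qquad |\phi(t)|\le(2|t|)^d\max_{[-1,1]}|\phi|\quad(|t|\ge1).$$

We also use the following standard facts [15, 17, 19].

* **(F1)** If $\Gamma,\Gamma'$ are centred Gaussian vectors and $\operatorname{Cov}\Gamma\preceq\operatorname{Cov}\Gamma'$, then $\mathbb E\Phi(\Gamma)\le\mathbb E\Phi(\Gamma')$ for convex $\Phi$.
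* **(F2)** For a seminorm and $q\ge2$, both $\|\sum\gamma_jy_j\|$ and $\|\sum\epsilon_jy_j\|$ have $L^q$ norm at most $C\sqrt q\,(\mathbb E\|\sum\gamma_jy_j\|^2)^{1/2}$. A matrix $\xi$ of independent standard Gaussians or signs satisfies $\mathbb E\|\xi\|_\infty^2\le Cn$.
* **(F3)** If $F_1,\dots,F_k$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\Lambda\sqrt{2\ln k}$.
* **(F4)** (Talagrand) Let $(Z_M)$ be a centred process indexed by a bounded set of matrices. If $Z_M-Z_{M'}$ has $L^q$ norm at most $C\sqrt q\,\|M-M'\|_2$ for all $q\ge2$, then $\mathbb E\sup Z_M\le C'\,\mathbb E\sup\langle M,G\rangle$.
* **(F5)** (Bonami) A polynomial $f$ of degree $j$ in independent signs satisfies $\|f\|_{L^q}\le q^{j/2}\|f\|_{L^2}$ for $q\ge2$.

Call $h$ *reduced* if it is a convex polynomial of degree at most $d$ with $h(0)=0$ and $\nabla h(0)=0$. Put $H(y):=h(y)+h(-y)$, and let $\|\cdot\|_h$ be the Minkowski functional of $\{H\le1\}$. This is a seminorm. By convexity,

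$$\|y\|_h\le\max\{1,H(y)\},\qquad\text{and}\qquad 0\le h(y)\le\|y\|_h\ \text{ if }\|y\|_h\le1. \tag{1}$$

**Lemma 2.1 (Type and cotype).** *Let $h$ be reduced and write $\|\cdot\|=\|\cdot\|_h$.*

(i) *$\|y\|^2\le6d^4(1+h(y))$ for all $y$.*

(ii) *If $w$ is a random vector with finitely many values and $\Gamma$ is a centred Gaussian vector with $\operatorname{Cov}\Gamma\preceq\mathbb E\,ww^T$, then $\mathbb E\|\Gamma\|^2\le29d^4\,\mathbb E\|w\|^2$.*

(iii) *For all $y_1,\dots,y_k$,*
$$\frac1k\sum_{j}\|y_j\|\le20\,k^{-1/d}\Big(\mathbb E\Big\|\sum_j\epsilon_jy_j\Big\|^d\Big)^{1/d}.$$

*Proof.* (i) The polynomial $\phi(t)=h(ty)$ lies between $0$ and $h(y)$ on $[0,1]$. Hence $|\phi^{(j)}(0)|\le(2d^2)^jh(y)$. Since $\phi(0)=\phi'(0)=0$, Taylor's formula gives $\phi(t)\le3d^4t^2h(y)$ for $|t|\le1/(2d^2)$. Thus $H(ty)\le1$ for $t=(6d^4(1+h(y)))^{-1/2}$.

(ii) Let $B=\{H\le1\}$ and $x,y\in B$. If a polynomial $P$ of degree at most $d$ is bounded by $K$ on $B$, Markov's inequality on the segments $[x,\pm y]$ gives $|\nabla P(x)\cdot y|\le2d^2K$. By iteration and scaling, the $j$th derivative of $H$ at $x\in B$ in any direction $y$ has absolute value at most $(2d^2\|y\|)^j$.

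Fix $x$ with $\|x\|=1$. Then $H(x)=1$ and $\nabla H(x)\cdot x\ge1$. By convexity, the functional $f(y):=\nabla H(x)\cdot y/(\nabla H(x)\cdot x)$ satisfies $f(x)=1$ and $|f(y)|\le\|y\|$.

Suppose that $f(y)=0$. For $\|y\|\le1/(2d^2)$, Taylor's formula and (1) give $\|x+y\|\le1+3d^4\|y\|^2$. For larger $y$ this follows from the triangle inequality. Since also $\|x+y\|\le1+\|y\|$, we get $\|x+y\|^2\le1+7d^4\|y\|^2$. By homogeneity, $\|sx+y\|^2\le s^2+7d^4\|y\|^2$ for all real $s$.

For arbitrary $y$, apply this to $y-f(y)x$, whose seminorm is at most $2\|y\|$. It gives $\|x+y\|^2\le1+2f(y)+29d^4\|y\|^2$. Consequently, for all $x$ and $y$,

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+29d^4\|y\|^2.$$

For independent copies $w_j$ of $w$, induction yields $\mathbb E\|k^{-1/2}\sum_{j\le k}\epsilon_jw_j\|^2\le29d^4\,\mathbb E\|w\|^2$. The central limit theorem, Fatou's lemma and (F1) complete the proof.

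(iii) For fixed $x,y$, the polynomial $\psi(t)=\frac12H(x+ty)+\frac12H(x-ty)-H(x)$ is even and convex, and $\psi(0)=0$. So $\psi(t)\le(2t)^d\psi(1)$ for $t\ge\frac12$. Since $H$ is even and convex,

$$H(ty)\le H(x)+\psi(t)\le H(x)+(2t)^d\psi(1). \tag{2}$$

Let $S_j=\sum_{l\le j}\epsilon_ly_l$ and $e_j=\mathbb EH(S_j)$, which is nondecreasing in $j$. If $\mathbb E\|S_k\|^d=0$, all $\|y_j\|$ vanish. Otherwise scale so that $\mathbb E\|S_k\|^d=2^{-d}$. Chebyshev's inequality gives $H(y)\le1+(2\|y\|)^d$, so $e_k\le2$.

Take $t=k^{1/d}/2$, $x=S_{j-1}$ and $y=y_j$ in (2). Then $H(ty_j)\le e_{j-1}+k(e_j-e_{j-1})$. The average of $H(ty_j)$ over $j$ is therefore at most $2e_k\le4$. By (1), the average of $t\|y_j\|$ is at most $5$, which is the claim. ∎

**Lemma 2.2 (Splitting a constraint).** *Let $g$ be a convex polynomial of degree at most $d$, and let $z$ be a random vector with finitely many values and $g(z)\le0$. Put $\bar z=\mathbb Ez$, $w=z-\bar z$ and $a=-g(\bar z)\ge0$. If $a=0$, then $g$ vanishes on the affine hull of the values of $z$. If $a>0$, write*

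$$g(\bar z+y)=a\,(h(y)-\ell(y)),\qquad \ell(y):=1-\nabla g(\bar z)\cdot y/a,$$

*so that $h$ is reduced, and define the seminorm $\nu(y):=\|y\|_h+|\ell(y)-1|$. Then the following hold.*

(i) *$0\le h(w)\le\ell(w)$ and $\mathbb E\ell(w)=1$.*

(ii) *If $\nu(y)\le1$, then $-2a\le g(\bar z+y)\le0$.*

(iii) *If random variables $\xi_j$ satisfy $\mathbb E(\sum u_j\xi_j)^2\le\sum u_j^2$ for all real $u_j$, then*
$$\Big(\mathbb E\Big\|\sum_j\gamma_j\,\mathbb E[\xi_jw]\Big\|_h^2\Big)^{1/2}\le19d^4.$$

*Proof.* If $a=0$, then $g$ attains its maximum over the convex hull of the values at the relative interior point $\bar z$. It is thus zero on that hull, and, being a polynomial, on the affine hull.

Statement (i) is immediate, and (ii) follows from (1). For (iii), every linear functional $f$ satisfies $\sum_j(\mathbb E[\xi_jf(w)])^2\le\mathbb Ef(w)^2$. So the Gaussian sum has covariance at most $\mathbb E\,ww^T$. Lemma 2.1(i) gives $\mathbb E\|w\|_h^2\le12d^4$, and Lemma 2.1(ii) applies. ∎

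We shall repeatedly use the following consequence of $\ell^{q'}\le e^{q(q'-1)}\ell$, where $1/q+1/q'=1$:

$$0\le\ell\le e^q,\quad\mathbb E\ell\le1\quad\Longrightarrow\quad\|\ell\|_{L^{q'}}\le e. \tag{3}$$

**Lemma 2.3 (Maxima of seminorms).** *Let $N_1,\dots,N_k$ be seminorms on $\mathbb R^{n\times n}$ with $\mathbb EN_i(G)^2\le W^2$. Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^n$. Then*

$$\mathbb E\max_iN_i(G)\le CW\sqrt{1+\ln k},$$
$$\mathbb E\max_iN_i(xy^T)\le\max_i\mathbb EN_i(xy^T)+CW(1+\ln k).$$

*Proof.* Write $N_i(A)=\max_{M\in\mathcal M_i}\langle M,A\rangle$, with $\mathcal M_i$ symmetric and compact. Then $\|M\|_2\le W$ on $\mathcal M_i$. So $N_i$ is $W$-Lipschitz, and (F3) gives the first bound.

For the second, set

$$\alpha_i(y)=\mathbb E_xN_i(xy^T),\qquad\beta_i(y)=\max_{|u|\le1}N_i(uy^T)=\max_{M\in\mathcal M_i}|My|.$$

Both are seminorms bounded by $W|y|$; for $\alpha_i$ use (F1). Applying (F3) in $x$ gives

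$$\mathbb E_x\max_iN_i(xy^T)\le\max_i\alpha_i(y)+\sqrt{2\ln k}\,\max_i\beta_i(y).$$

Since $\big||My|-|M'y|\big|\le|(M-M')y|$, fact (F2) shows that (F4) applies to $|My|-\mathbb E|My|$. Hence $\mathbb E\beta_i(y)\le W+C\,\mathbb EN_i(G)\le CW$. Now apply (F3) in $y$ to the $\alpha_i$ and to the $\beta_i$. ∎

## 3. Optimal Approximation of Matrix Norms

In this section $L:=1+\ln m$. We use two random matrices $\xi$:

* a matrix of independent signs, for which we set $\theta=\frac12$;
* the matrix $uv^T$, with $u,v$ independent vectors of independent signs, for which we set $\theta=1$.

In both cases $\xi$ and $-\xi$ have the same law, and the entries are orthonormal in $L^2$. By (F5), $\|\langle A,\xi\rangle\|_{L^q}\le q^\theta\|A\|_2$ for $q\ge2$.

The next lemma turns feasible lifts of the values of $\xi$, chosen arbitrarily, into a linear family of feasible points.

**Lemma 3.1 (Linearization).** *Let $S\subset RB_p$ be a $(d,m)$-model containing $0$. Suppose that the event $\Omega_0=\{\xi\in S,\ -\xi\in S\}$ has probability at least $1-2^{-11}$. Then there are a linear map $T$ and at most $m$ pairs $(h_i,b_i)$, with $h_i$ reduced and $b_i\in\mathbb R^{n\times n}$, such that*

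$$(\mathbb E\|TG\|_{h_i}^2)^{1/2}\le19d^4,\qquad\|b_i\|_2\le CL^\theta, \tag{4}$$

*and, for every matrix $A\ne0$ and $1/p+1/p'=1$,*

$$\frac{\|A\|_2^2}{\|A\|_{p'}}\le2R\,\max_i\big(\|TA\|_{h_i}+|\langle b_i,A\rangle|\big). \tag{5}$$

*Proof.* For each value of $\xi$, choose a feasible $z$ with $\pi(z)=\mathbf 1_{\Omega_0}\xi$. By symmetry, $\pi(\bar z)=0$. Apply Lemma 2.2 to each $g_i$. All points constructed below lie in the affine hull of the values of $z$, so constraints with $g_i(\bar z)=0$ hold automatically and are discarded.

Let $M=2^{11}m$ and $\Omega=\Omega_0\cap\{\ell_i(w)\le M\text{ for all }i\}$. Since $\ell_i(w)\ge0$ has mean one, $\mathbb P(\Omega^c)\le2^{-10}$. Define

$$TA:=\mathbb E[\mathbf 1_\Omega\langle A,\xi\rangle w],\qquad b_i:=\mathbb E[\mathbf 1_\Omega(\ell_i(w)-1)\xi].$$

Then $\ell_i(TA)-1=\langle b_i,A\rangle$. The first bound in (4) is Lemma 2.2(iii), applied to the entries of $\mathbf 1_\Omega\xi$. With $q=\ln M$, Hölder's inequality and (3) give $|\langle b_i,A\rangle|\le(e+1)q^\theta\|A\|_2$. This is the second bound.

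Suppose that the maximum in (5) is at most $1$. By Lemma 2.2(ii), $\bar z+TA$ is feasible. Its image $\mathbb E[\mathbf 1_\Omega\langle A,\xi\rangle\xi]$ therefore belongs to $RB_p$. Pairing it with $A$ gives

$$R\|A\|_{p'}\ge\mathbb E[\mathbf 1_\Omega\langle A,\xi\rangle^2]\ge\|A\|_2^2-\mathbb P(\Omega^c)^{1/2}\|\langle A,\xi\rangle\|_{L^4}^2\ge\tfrac12\|A\|_2^2.$$

Rescaling $A$ proves (5). ∎

**Theorem 3.2 (Spectral and nuclear norms).** *For all $n$, $d$ and $m$,*

$$\rho_\infty(n,d,m)\ge\frac c{d^5}\min\Big\{n^{1/d},\frac{\sqrt n}{L^{3/2}}\Big\},\qquad \rho_1(n,d,m)\ge\frac c{d^4}\,\frac{\sqrt n}{L^{3/2}}.$$

*Proof.* Suppose first that $B_1\subset S\subset\rho B_1$. Since $\|uv^T\|_1=n$, Lemma 3.1 applies to $nS$ with $\xi=uv^T$ and $R=n\rho$. Take $A=G$ in (5). The left side has expectation at least $(\mathbb E\|G\|_2)^2/\mathbb E\|G\|_\infty\ge cn^{3/2}$. By (4) and Lemma 2.3, the right side has expectation at most $Cn\rho(d^4+L)\sqrt L$. This proves the bound for $\rho_1$.

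Suppose now that $B_\infty\subset S\subset\rho B_\infty$, and let $\xi$ be the matrix of independent signs. By (F2), there is an absolute constant $K$ such that Lemma 3.1 applies to $K\sqrt n\,S$, with $R=K\sqrt n\,\rho$.

Fix $i$, and put $N(A)=\|TA\|_{h_i}$. Let $G,G'$ be independent standard Gaussian matrices with columns $x_j,y_j$. The sum $\sum_j\epsilon_jx_jy_j^T$ has the law of $GG'^T$. Lemma 2.1(iii) and Jensen's inequality give

$$\mathbb EN(xy^T)\le20\,n^{-1/d}\big(\mathbb EN(GG'^T)^d\big)^{1/d}.$$

Conditionally on $G'$, the matrix $GG'^T$ is Gaussian with covariance at most $\|G'\|_\infty^2$ times the identity. By (F1), (F2) and (4),

$$\big(\mathbb EN(GG'^T)^d\big)^{1/d}\le(\mathbb E\|G'\|_\infty^d)^{1/d}(\mathbb EN(G)^d)^{1/d}\le C\sqrt{dn}\cdot\sqrt d\,d^4.$$

Hence $\mathbb E\|T(xy^T)\|_{h_i}\le Cd^5n^{1/2-1/d}$. Also $\mathbb E|\langle b_i,xy^T\rangle|\le\|b_i\|_2\le C\sqrt L$.

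Take $A=xy^T$ in (5). The left side is $|x||y|$, whose expectation is at least $n/2$. Lemma 2.3 then yields

$$n\le C\sqrt n\,\rho\,\big(d^5n^{1/2-1/d}+(d^4+\sqrt L)L\big).$$

The bound for $\rho_\infty$ follows. ∎

**Theorem 3.3 (All Schatten norms).**

(i) *If $d\le p\le\infty$ and $L\le n^{(d-2)/(3d)}$, then*
$$c\,d^{-5}n^{1/d-1/p}\le\rho_p(n,d,m)\le n^{1/d-1/p}.$$

(ii) *If $2\le p\le d$, then $\rho_p(n,d,m)$ is bounded by a constant depending only on $p$ and $d$.*

(iii) *If $1\le p\le2$, then*
$$c\,d^{-4}L^{-3/2}n^{1/p-1/2}\le\rho_p(n,d,m)\le n^{1/p-1/2}.$$

*Each upper bound is achieved by a model with one SOS-convex inequality.*

*Proof.* The inclusions $B_p\subset B_\infty\subset n^{1/p}B_p$ and $B_1\subset B_p\subset n^{1-1/p}B_1$ give

$$\rho_\infty\le n^{1/p}\rho_p,\qquad\rho_1\le n^{1-1/p}\rho_p. \tag{6}$$

Both lower bounds now follow from Theorem 3.2. The upper bounds in (i) and (iii) are given by $S=n^{1/d-1/p}B_d$ and $S=B_2$. The polynomial $\|X\|_d^d$ is SOS-convex by the Appendix.

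For (ii), we may assume $2<p<d$. Let $\tau_j=2^{-j}$ for $0\le j\le J:=\lceil\log_2n\rceil$, and let $K=(1-2^{2-p})^{-1}+(1-2^{p-d})^{-1}$. Let $S$ consist of those $X$ for which there are matrices $Y_j$ with

$$\sum_{j=0}^J\Big(\tau_j^{p-2}\|Y_j\|_2^2+\tau_j^{p-d}\|X-Y_j\|_d^d\Big)\le K. \tag{7}$$

This is one SOS-convex inequality. For $X\in B_p$, let $Y_j$ retain the terms of the singular value decomposition of $X$ with singular value above $\tau_j$. Summing two geometric series shows that each singular value $\sigma$ contributes at most $K\sigma^p$ to (7). Thus $B_p\subset S$.

Conversely, suppose that (7) holds. By orthogonal invariance, we may take $X$ diagonal and nonnegative. We may also take the $Y_j$ diagonal, since passing to the diagonal does not increase Schatten norms. For an entry $\sigma\ge\tau_J$ of $X$, choose the largest $\tau_j\le\sigma$. The corresponding entry of $Y_j$ or of $X-Y_j$ has absolute value at least $\sigma/2$, so it contributes at least $2^{-d}\tau_j^{p-2}\sigma^2$. Therefore

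$$\sum_{\sigma\ge\tau_J}\sigma^2\min\{1,\sigma/2\}^{p-2}\le2^dK.$$

This bounds $\sum_{\sigma\ge\tau_J}\sigma^p$ in terms of $p$ and $d$. The remaining entries contribute at most $n\tau_J^p\le1$ to $\|X\|_p^p$. ∎

**Remark 3.1.** We do not claim that the powers of $d$ and $L$ in Theorem 3.2 are optimal. What is sharp is the power of $n$ in Theorem 3.3.

## 4. Applications to Degree Reduction, Robust Constraints and Max-Cut

The ball $B_{d+2}$ is defined by one SOS-convex inequality of degree $d+2$. It cannot be replaced by a small system of lower degree.

**Corollary 4.1 (Separation of consecutive degrees).** *Fix $d$ and $\rho\ge1$. There is $\kappa>0$ such that, for all large $n$, every $(d,m)$-model $S$ with $B_{d+2}\subset S\subset\rho B_{d+2}$ has*

$$m\ge\exp\big(\kappa\,n^{d/(3d+6)}\big).$$

*Proof.* By (6) and Theorem 3.2, $\rho\,n^{1/(d+2)}\ge cd^{-5}\min\{n^{1/d},\sqrt n\,L^{-3/2}\}$. For large $n$ the minimum must be the second term. Solve for $L$. ∎

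For example, approximating $\operatorname{tr}(X^TX)^2\le1$ within any fixed factor takes $\exp(\kappa n^{1/6})$ linear or convex quadratic inequalities.

Robust constraints with polytopic uncertainty are reduced in [12] to finitely many SOS-convex constraints. For uncertainty bounded in the spectral norm, no small reduction exists, even approximately.

**Corollary 4.2 (Norm-bounded uncertainty).** *Let $\mathcal F$ be the set of $X$ satisfying $\langle U,X\rangle\le1$ for all $\|U\|_\infty\le1$. Every $(d,m)$-model $S$ with $\mathcal F\subset S\subset\rho\mathcal F$ satisfies*

$$d^8(1+\ln m)^3\ge cn/\rho^2.$$

*Proof.* We have $\mathcal F=B_1$, so Theorem 3.2 applies. ∎

The set $B_1$ is the projection of $\left\{\left(\begin{smallmatrix}Y&X\\X^T&Z\end{smallmatrix}\right)\succeq0:\operatorname{tr}Y+\operatorname{tr}Z\le2\right\}$. Thus the passage from $(P)$ to an SDP cannot be reversed at polynomial cost, even if the degree grows like $n^{o(1)}$.

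We turn to Max-Cut. For $x\in\{\pm1\}^n$, let $X(x)=(x_ax_b)_{a<b}$. For a nonempty edge set $F$ on $\mathbb N_n$, put

$$\operatorname{cut}_F(X)=\frac1{|F|}\sum_{ab\in F}\frac{1-X_{ab}}2,\qquad\operatorname{opt}(F)=\max_x\operatorname{cut}_F(X(x))\ge\frac12.$$

The Goemans–Williamson SDP [10] overestimates $\operatorname{opt}(F)$ by a factor less than $1.14$. The trivial upper bound $1$ overestimates it by a factor of at most $2$.

**Theorem 4.3 (Max-Cut).** *For every $\varepsilon>0$ there is $\kappa>0$ such that the following holds for all large $n$. Let $d\le\kappa\ln n/\ln\ln n$ and $m\le\exp(n^{\kappa/d})$. For every $(d,m)$-model $S$ containing all the $X(x)$, there is an edge set $F$ on $\mathbb N_n$ with*

$$\sup_{X\in S}\operatorname{cut}_F(X)\ge(2-\varepsilon)\operatorname{opt}(F).$$

We use the Sherali–Adams gap of Charikar, Makarychev and Makarychev [8], in the functional form of [7, 14]. *For each $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all large $s$, there are a graph $F$ on $s$ vertices and a linear functional $\tilde{\mathbb E}$ on functions on $\{\pm1\}^s$ of degree at most $s^\delta$ with these properties: $\tilde{\mathbb E}1=1$; $\tilde{\mathbb E}f\ge0$ whenever $f\ge0$ depends on at most $s^\delta$ coordinates; and $\tilde{\mathbb E}\operatorname{cut}_F(X(x))\ge(2-\varepsilon)\operatorname{opt}(F)$.*

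Planting this graph at random follows [7], and decomposing into subcubes with decaying Fourier coefficients is an idea of [14]. Here the coefficients are vectors, and they are measured in a seminorm that changes with the subcube.

*Proof of Theorem 4.3.* It suffices to obtain the factor $2-4\varepsilon$ for $0<\varepsilon<\frac12$. Put

$$\kappa=\delta/20,\qquad s=\lfloor n^{1/(10d)}\rfloor,\qquad t=\lfloor s^\delta/2\rfloor.$$

For large $n$ we have $s\ge\ln n\ge d$ and $m\le e^t$. In particular, $s$ is as large as we wish in terms of $\varepsilon$. Below, $x$ is uniform on $\{\pm1\}^n$ and $x^\alpha=\prod_{a\in\alpha}x_a$.

*Step 1: truncation.* Choose feasible lifts of the points $X(x)$, and write them as $\bar z+w(x)$ with $\mathbb Ew=0$. Then $\pi(\bar z)=0$. As before, discard the constraints with $g_i(\bar z)=0$, and scale the others so that $g_i(\bar z)=-1$. Let $\ell_i,\nu_i$ be given by Lemma 2.2. Set

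$$M=2^sm/\varepsilon,\qquad\Omega=\{\ell_i(w)\le M\text{ for all }i\},\qquad z(x)=\bar z+(1-\varepsilon)\mathbf 1_\Omega(x)w(x).$$

Then $\mathbb P(\Omega^c)\le\varepsilon2^{-s}$ and $g_i(z(x))\le-\varepsilon$. By Lemma 2.1(i), $\nu_i(z(x)-\bar z)\le R:=5d^2M$. By Lemma 2.2(ii) and Chebyshev's inequality,

$$|g_i(\bar z+y)|\le2(6R)^d\qquad\text{whenever }\nu_i(y)\le3R. \tag{8}$$

Let $Q$ be a subcube, obtained by fixing some coordinates of $x$. Apply Lemma 2.2 to $g_i$ and to $z$ conditioned on $Q$. This gives a mean $z_Q$, a number $a_{iQ}\ge\varepsilon$, and functions $h_{iQ},\ell_{iQ},\nu_{iQ}$. By convexity and (8),

$$a_{iQ}\,\ell_{iQ}(z-z_Q)\le g_i(2z_Q-z)-2g_i(z_Q)\le6(6R)^d.$$

Since $d\le s$ and $\ln R\le2s$, it follows that

$$0\le\ell_{iQ}(z-z_Q)\le e^q\quad\text{on }Q,\qquad q:=s^3. \tag{9}$$

*Step 2: few Fourier coefficients are large.* For a nonempty set $\alpha$ of free coordinates of $Q$, put $\hat z_Q(\alpha)=\mathbb E[x^\alpha z\mid Q]$. Call $\alpha$ *heavy* for $(i,Q)$ if $\nu_{iQ}(\hat z_Q(\alpha))>s^{-2|\alpha|}$. We claim that there are at most $s^{8dj}$ heavy sets of size $j$.

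For a heavy set, one of the two terms of $\nu_{iQ}$ exceeds $s^{-2j}/2$. The numbers $\ell_{iQ}(\hat z_Q(\alpha))-1$ are Fourier coefficients of $\ell_{iQ}(z-z_Q)$ on $Q$. By (3), (9), Hölder's inequality and (F5), their squares over $|\alpha|=j$ sum to at most $e^2q^j$. So at most $4e^2s^{7j}$ of them exceed $s^{-2j}/2$ in absolute value.

Suppose next that $k$ sets satisfy $\|\hat z_Q(\alpha)\|_{h_{iQ}}>s^{-2j}/2$. The characters $x^\alpha$ are orthonormal on $Q$. Lemma 2.1(iii), (F2) and Lemma 2.2(iii) therefore give $s^{-2j}\le Cd^{9/2}k^{-1/d}$, so $k\le(Cs^{5+2j})^d$. For large $s$, the two counts add up to at most $s^{8dj}$.

*Step 3: placing the graph.* Place the graph $F$ on a uniformly random set $I\subset\mathbb N_n$ of $s$ vertices. For each $i$, partition the cube as follows. Start from the whole cube. Whenever a current subcube $Q$ has a heavy set $\alpha\subset I$, choose one and split $Q$ according to the values of those coordinates. Call the final subcubes *leaves*.

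A leaf with $u$ fixed coordinates arises from a sequence of disjoint heavy sets and their values. Without the condition that the sets lie in $I$, there are at most $2^u\cdot2^u\cdot s^{8du}$ such sequences. The three factors count the sizes, the values and the sets. For each sequence, all $u$ coordinates lie in $I$ with probability at most $(s/n)^u$.

Since $n\ge s^{10d}$, the probability that some leaf for some $i$ has more than $t$ fixed coordinates is at most

$$m\sum_{u>t}(4s^{1-2d})^u\le e^t\sum_{u>t}(4/s^3)^u<1.$$

Fix $I$ for which this does not happen.

*Step 4: a feasible point.* Define

$$\psi(x)=\varepsilon+(1-\varepsilon)\sum_{\alpha\subset I,\ |\alpha|\le2t}\tilde{\mathbb E}[x^\alpha]\,x^\alpha,\qquad z^*=\mathbb E[\psi z].$$

We have $\mathbb E\psi=1$. All Fourier coefficients of $\psi$ lie in $[-1,1]$, so $|\psi|\le2^s$.

Fix $i$ and one of its leaves $Q$. For sets $\alpha\subset I$ of free coordinates, put $\mu_Q(\alpha)=\mathbb E[\psi\mathbf 1_Qx^\alpha]$. Positivity of $\tilde{\mathbb E}$ gives $\mu_Q(\emptyset)\ge\varepsilon2^{-t}$. Applied to $\mathbf 1_Q(1\pm x^\alpha)$, it also gives $|\mu_Q(\alpha)|\le\mu_Q(\emptyset)$ for $|\alpha|\le t$. For every $\alpha$ we have $|\mu_Q(\alpha)|\le1$, because the Fourier coefficients of $\mathbf 1_Q$ have absolute sum one. In all cases, therefore,

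$$|\mu_Q(\alpha)|\le\varepsilon^{-1}2^{|\alpha|}\mu_Q(\emptyset).$$

The function $\psi\mathbf 1_Q$ depends only on the coordinates in $I$. Expanding $z$ on each leaf gives

$$z^*=\sum_Q\mu_Q(\emptyset)(z_Q+y_Q),\qquad y_Q:=\sum_{\alpha\ne\emptyset}\frac{\mu_Q(\alpha)}{\mu_Q(\emptyset)}\hat z_Q(\alpha).$$

No set in the last sum is heavy. Hence, for large $s$,

$$\nu_{iQ}(y_Q)\le\varepsilon^{-1}\big((1+2s^{-2})^s-1\big)\le1.$$

Lemma 2.2(ii) gives $g_i(z_Q+y_Q)\le0$. The weights $\mu_Q(\emptyset)$ are positive and sum to one, so $g_i(z^*)\le0$. As $i$ was arbitrary, $\pi(z^*)\in S$.

*Step 5: its value.* Let $f=2\operatorname{cut}_F-1$. This is a linear function with $|f(X(x))|\le1$ and $\mathbb Ef(X(x))=0$. Put $\beta=\tilde{\mathbb E}f(X(x))\in[0,1]$. Since $|\psi|\le2^s$ and $\mathbb P(\Omega^c)\le\varepsilon2^{-s}$,

$$f(\pi(z^*))=(1-\varepsilon)\,\mathbb E[\psi\mathbf 1_\Omega f(X(x))]\ge(1-\varepsilon)\big((1-\varepsilon)\beta-\varepsilon\big)\ge\beta-3\varepsilon.$$

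Thus $\operatorname{cut}_F(\pi(z^*))\ge(2-\varepsilon)\operatorname{opt}(F)-\frac32\varepsilon\ge(2-4\varepsilon)\operatorname{opt}(F)$. ∎

For linear constraints, Theorem 4.3 recovers the Max-Cut bound of [14]. For nonlinear constraints, it shows in particular that a polynomial-size SOS-convex minimax relaxation of fixed degree has asymptotic gap $2$, although its dual is an SDP.

## Appendix: SOS-Convexity of Even Schatten Powers

We include a proof that $\|X\|_d^d$ is SOS-convex for even $d$. Put $Y=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, so that $\operatorname{tr}Y^d=2\|X\|_d^d$. Let $\mathcal L$ and $\mathcal R$ be left and right multiplication by $Y$. These operators commute and are self-adjoint for the trace inner product. The second derivative of $\operatorname{tr}Y^d$ in a symmetric direction $Z$ is

$$d\,\langle Z,\omega(\mathcal L,\mathcal R)Z\rangle,\qquad\omega(s,t)=\sum_{j=0}^{d-2}s^jt^{d-2-j}=\frac{s^{d-1}-t^{d-1}}{s-t}.$$

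The binary form $\omega$ is nonnegative, so $\omega=a^2+b^2$ for real forms $a,b$. The second derivative therefore equals

$$d\,\|a(\mathcal L,\mathcal R)Z\|_2^2+d\,\|b(\mathcal L,\mathcal R)Z\|_2^2.$$

This is a sum of squares of polynomials that are linear in $Z$, so the Hessian is an SOS-matrix. Nonnegative combinations and affine substitutions preserve this property, which covers (7).
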